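\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Lie}{\mathcal L}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Converse theorems for the convergence of Carleman linearization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Error bounds for Carleman linearization guarantee convergence either up to a finite time, or for all time under a stability hypothesis. We determine which hypothesis is necessary. We consider polynomial systems expanded at an equilibrium, with a vector field that is superlinear at complex infinity, as is the case for a generic field of each degree. For these systems, the truncations converge at all times on a set of initial states of positive measure if and only if the equilibrium is Lyapunov stable in complex state space. Equivalently, the linear part is stable and every neutral mode extends to an analytic Koopman eigenfunction. The proof rests on a Schottky-type theorem for flows. It also yields an error bound with the exact geometric rate, whose constant does not depend on the initial state and does not grow with the horizon. Without superlinearity, we prove that at a repelling equilibrium only entire solutions can be approximated for all time, and we give an almost-everywhere counterpart for saddles. In particular, for expansions at the origin, the convergence horizon is finite at every nonzero initial state of the Van der Pol system and at almost every initial state of the classical Lorenz system.
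\end{abstract}

\section{Introduction}\label{sec:intro}

Linear differential equations admit efficient reachability algorithms and, in favourable cases, efficient quantum algorithms. \emph{Carleman linearization}~\cite{Carleman} is a standard way of making these available for a polynomial system $\dot x=f(x)$. The monomials in $x$ obey an infinite linear system, and one solves the finite part formed by the monomials of degree at most $D$. Both in verification~\cite{ForetsSchilling} and in quantum computation~\cite{Liu}, the method is sound only at those times at which the result tends to the true solution as $D\to\infty$.

The known guarantees are of two kinds. For general systems they hold on a bounded interval~\cite{ForetsPouly,Amini,BC}. Boreale and Collodi~\cite{BC}, for instance, certify a Van der Pol trajectory up to time $0.56$. Guarantees for all time assume dissipativity or a weaker form of stability~\cite{Liu,Wu,Jennings}. Boreale and Collodi ask whether finer estimates can relax such assumptions. A sufficient condition cannot tell whether its restrictions come from the proof or from the method itself. That requires converse theorems, which are the subject of this paper.

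We assume throughout that $f(0)=0$ and that the expansion is made at the origin. Our main results concern fields that are \emph{superlinear} at complex infinity (Definition~\ref{def:super}). The class contains a generic field of each degree, discretized reaction--diffusion equations, and oscillators such as those of Duffing and H\'enon--Heiles. For superlinear fields we prove the following.
\begin{itemize}
\item Convergence for all time, on a set of initial states of positive measure, is \emph{equivalent} to Lyapunov stability of the origin in $\C^n$. No rate, no uniformity and no bound on the trajectories is assumed. Near the origin they all follow (Theorem~\ref{thm:stability}).
\item A single error bound, with the exact geometric rate, holds for all initial states and all horizons $T\ge1$ for which that rate is less than one. Its constant depends only on $f$ (Theorem~\ref{thm:universal}).
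\item At an equilibrium with an unstable eigenvalue, and for initial states outside a proper subspace, the set of times at which the truncations converge has finite measure. For small initial states we find the horizon up to a bounded error (Corollary~\ref{cor:law}).
\end{itemize}
Some assumption on $f$ is needed, since a system whose flow is an entire function has convergent truncations however unstable it is. For arbitrary polynomial fields, Theorem~\ref{thm:general} shows that convergence for all time without stability forces the existence of very special complex solutions. In concrete systems these can be excluded.

The idea is that convergence at real times gives information at complex times. The truncations are Taylor polynomials of the flow along the complex disc $\{\zeta x_0:|\zeta|<1\}$. If they converge on an interval, all solutions starting in this disc extend holomorphically to a neighbourhood of the interval, whose width we can estimate. For a superlinear field, a large solution always has a singularity at a nearby complex time. The solutions in question therefore cannot be large.

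\paragraph*{Related Work.}
Finite-horizon bounds are given in~\cite{ForetsPouly,Amini,BC} and, for expansions away from an equilibrium, in~\cite{ChenSunMotee,Pivot}. Wu, Wang and Li~\cite{Wu} replace dissipativity by a non-resonance condition. The closest positive results are those of Jennings et al.~\cite{Jennings}, who pose the conditions for convergence as their first central question. They treat stable systems, non-resonant systems, and systems whose neutral modes are carried by conserved or oscillating linear observables or by conserved polynomials. Condition (d) of Theorem~\ref{thm:stability} is the analytic version of the last requirement. We show that it is necessary for superlinear fields.

The identification of Carleman truncations with Taylor polynomials is known; see Das et al.~\cite[Lemma~23]{Das}. Divergence after a finite time has been established for explicitly solvable equations, such as the logistic equation~\cite{Zhu} and the viscous Burgers equation~\cite{Pandita}. It is observed numerically in many other systems, and has motivated resummation~\cite{Zhu} and changes of chart~\cite{Novikau}. We are not aware of an earlier necessary and sufficient condition covering a generic class of systems.

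Our tools come from complex analysis. Passing from a real interval to a complex neighbourhood is the classical mechanism of separate analyticity, due to Hartogs, Bernstein and Siciak~\cite{Siciak}. Forstneri\v c~\cite{Forstneric} and Ahern, Flores and Rosay~\cite{AFR} proved that a holomorphic field on $\C^n$ that is complete in real time, respectively in positive time, is complete in complex time. Theorem~\ref{thm:general}(i) is in this spirit, but its hypothesis concerns one initial state. Lemma~\ref{lem:apriori} is an a priori bound of Keller--Osserman type, proved by a doubling argument; compare~\cite{PQS}. The averaging that relates complex stability to eigenfunctions goes back to H.~Cartan. The step that links these ingredients is Lemma~\ref{lem:schottky}, an analogue for flows of Schottky's theorem on functions that omit two values.

\paragraph*{Structure of the paper}
Section~\ref{sec:prel} recalls the construction. Section~\ref{sec:main} states the results and outlines the argument. Section~\ref{sec:ex} applies them to standard systems. Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} lists open questions.

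\section{Carleman Linearization}\label{sec:prel}

Let $f$ be a real polynomial vector field on $\R^n$ of degree $p\ge2$ with $f(0)=0$. We write $x(t;x_0)$ for the solution of
\begin{equation}\label{eq:ode}
\dot x=f(x),\qquad x(0)=x_0,
\end{equation}
and $\Lie g=\sum_if_i\,\partial_ig$ for the Lie derivative. All norms are maximum norms. Let $\alpha(x)$ list the monomials of degrees $1,\dots,D$, starting with $x_1,\dots,x_n$. Then $\Lie\alpha=A\alpha+B\psi$, where $A$ and $B$ are constant matrices and $\psi$ lists monomials of degree greater than $D$. The \emph{truncation} $x_D(t;x_0)$ consists of the first $n$ entries of $e^{At}\alpha(x_0)$, and its error is
\[
\epsilon_D(t;x_0):=\|x(t;x_0)-x_D(t;x_0)\|.
\]

We also solve \eqref{eq:ode} for complex initial states and complex times, and denote the flow by $\varphi_t(z)$. Fix $\Lambda>0$ such that $\|f(z)\|\le\Lambda\|z\|$ on the unit ball of $\C^n$. Gronwall's inequality along rays shows that
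\begin{equation}\label{eq:small}
\|z\|<e^{-\Lambda r}\quad\Longrightarrow\quad
\varphi_t(z)\text{ is holomorphic for }|t|\le r,\quad
\|\varphi_t(z)\|\le e^{\Lambda|t|}\|z\|<1 .
\end{equation}
Hence, for small $z$,
\begin{equation}\label{eq:series}
\varphi_t(z)=\sum_{k\ge1}a_k(t,z),\qquad
\|a_k(t,z)\|\le\bigl(e^{\Lambda|t|}\|z\|\bigr)^k .
\end{equation}
Each $a_k$ is entire in $t$ and is a homogeneous polynomial of degree $k$ in $z$, so the inequality holds for all $t$ and $z$. With $F_1:=Df(0)$ we have $a_1(t,z)=e^{F_1t}z$.

\begin{lemma}[Truncations are Taylor polynomials]\label{lem:taylor}
$x_D(t;x_0)=\sum_{k=1}^Da_k(t,x_0)$.
\end{lemma}
\begin{proof}
For small $\zeta$, variation of parameters gives
\[
\alpha(\varphi_t(\zeta x_0))-e^{At}\alpha(\zeta x_0)
=\int_0^te^{A(t-s)}B\psi(\varphi_s(\zeta x_0))\,ds=O(\zeta^{D+1}).
\]
The vector $e^{At}\alpha(\zeta x_0)$ is a polynomial of degree at most $D$ in $\zeta$. It is therefore the Taylor polynomial of $\alpha(\varphi_t(\zeta x_0))$, which we evaluate at $\zeta=1$.
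\end{proof}

\section{Statement and Overview of the Main Results}\label{sec:main}

\subsection{Notation and set up}

The \emph{convergence horizon} of $x_0$ is
\[
T_*(x_0):=\sup\bigl\{T\ge0:\ \textstyle\lim_{D\to\infty}x_D(t;x_0)\text{ exists for every }t\in[0,T]\bigr\}.
\]
Only pointwise convergence is required, and the limit is not prescribed. We say that $z\in\C^n$ \emph{survives} to time $T$ if its solution exists on the real interval $[0,T]$. The \emph{survival radius} is
\[
\varrho(T,z):=\sup\{r>0:\ \zeta z\text{ survives to time }T\text{ whenever }\zeta\in\C,\ |\zeta|\le r\}\in(0,\infty].
\]
It is lower semicontinuous in $z$, and $\varrho(T,sz)=\varrho(T,z)/s$ for $s>0$.

The origin is \emph{stable in $\C^n$} if, for each neighbourhood of it, all complex solutions that start close enough to the origin remain in that neighbourhood for $t\ge0$. An eigenvalue of $F_1$ is \emph{neutral} if its real part is zero. We let $\lambda$ be the largest real part of an eigenvalue of $F_1$, and $m$ the largest size of a Jordan block among the eigenvalues with real part $\lambda$.

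\begin{definition}\label{def:super}
Given weights $w_1,\dots,w_n>0$, put $N(z):=\max_i|z_i|^{1/w_i}$ and $w:=\max_iw_i$. The field $f$ is \emph{superlinear} if there are weights and constants $c_0>0$, $R_0\ge1$ such that
\[
\max_i\frac{|f_i(z)|}{N(z)^{w_i+1}}\ge c_0\qquad\text{for all }z\in\C^n\text{ with }N(z)\ge R_0 .
\]
\end{definition}

With equal weights this says that $\|f(z)\|\ge c_0\|z\|^{1+1/w}$ for large complex $z$. The following fields are superlinear.
\begin{enumerate}[label=(S\arabic*)]
\item Fields whose homogeneous part of degree $p$ vanishes only at $0\in\C^n$, with $w=1/(p-1)$. The condition is the non-vanishing of a resultant, so it holds outside a proper algebraic set of coefficients.
\item Fields $F_1x+(g_1(x_1),\dots,g_n(x_n))$ with $\deg g_i\ge2$ for all $i$, with $w=1$. These include the usual discretizations of the Fisher--KPP and Allen--Cahn equations.
\item Mechanical systems $\dot q=v$, $\dot v=-\nabla V(q)-\Gamma v$, where $\nabla V$ has degree $p$ and its part of degree $p$ has no nonzero complex zero. Give the positions weight $2/(p-1)$ and the velocities weight $(p+1)/(p-1)$. If $N$ is attained by a velocity, the first equation gives the required bound. If it is attained by a position, the second one does.
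\end{enumerate}

\subsection{Statement of the results}

The first theorem is preparatory. It identifies divergence with blow-up of complex solutions in real time.

\begin{theorem}[Exact rate]\label{thm:rate}
For every polynomial field with $f(0)=0$, every $z\in\C^n$ and every $T>0$,
\[
\sup_{t\in[0,T]}\limsup_{k\to\infty}\|a_k(t,z)\|^{1/k}
=\limsup_{k\to\infty}\max_{t\in[0,T]}\|a_k(t,z)\|^{1/k}
=\frac1{\varrho(T,z)} .
\]
If $\varrho(T,x_0)>1$, then $\limsup_D\max_{t\in[0,T]}\epsilon_D(t;x_0)^{1/D}=1/\varrho(T,x_0)$. If $\varrho(T,x_0)<1$, the truncations are unbounded at some $t\in[0,T]$. In particular,
\begin{equation}\label{eq:horizon}
\varrho(T,x_0)>1\ \Longrightarrow\ T_*(x_0)\ge T,
\qquad
T_*(x_0)>T\ \Longrightarrow\ \varrho(T,x_0)\ge1 .
\end{equation}
\end{theorem}

Theorem~\ref{thm:rate} says nothing about the constant in front of the geometric factor, which in general grows with $T$. For superlinear fields it does not.

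\begin{theorem}[Universal bound]\label{thm:universal}
Let $f$ be superlinear and let $T_0>0$. There is a constant $C$, depending only on $c_0,R_0,w,\Lambda$ and $T_0$, such that
\begin{equation}\label{eq:coef}
\|a_k(t,z)\|\le C\,k^{2w}\,\varrho(T,z)^{-k}
\end{equation}
for all $z\in\C^n$, $T\ge T_0$, $t\in[0,T]$ and $k\ge1$. Consequently, if $T\ge T_0$ and $\varrho(T,x_0)>1$, then
\[
\max_{t\in[0,T]}\epsilon_D(t;x_0)\le C\sum_{k>D}k^{2w}\varrho(T,x_0)^{-k}.
\]
\end{theorem}

\begin{theorem}[Infinite horizons]\label{thm:stability}
For a superlinear field the following are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The set $\{x_0\in\R^n:T_*(x_0)=\infty\}$ is not a Lebesgue null set.
\item There are $r,C>0$ such that $\sup_{t\ge0}\epsilon_D(t;x_0)\le C(\|x_0\|/r)^{D+1}$ for all $D$ and all $\|x_0\|\le r/2$.
\item The origin is stable in $\C^n$.
\item The matrices $e^{F_1t}$, $t\ge0$, are bounded. Moreover, for each left eigenvector $\ell$ of $F_1$ with a neutral eigenvalue $i\omega$, there is a convergent power series $\theta(z)=\ell z+O(\|z\|^2)$ such that $\Lie\theta=i\omega\theta$.
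\end{enumerate}
The implications \textup{(d)}$\Leftrightarrow$\textup{(c)}$\Rightarrow$\textup{(b)}$\Rightarrow$\textup{(a)} do not require superlinearity.
\end{theorem}

The next two statements concern individual initial states.

\begin{corollary}[Trajectories with infinite horizon]\label{cor:single}
Let $f$ be superlinear and let $T_*(x_0)=\infty$. Then every term $a_k(t,x_0)$ is bounded for $t\ge0$. For $0<s<1$, the trajectory $x(t;sx_0)$ is asymptotic to an almost periodic function whose exponents are sums of neutral eigenvalues of $F_1$. If $F_1$ has no neutral eigenvalue, this trajectory tends to $0$.
\end{corollary}

\begin{corollary}[Horizon at an unstable equilibrium]\label{cor:law}
Let $f$ be superlinear and let $\lambda>0$. For every $x$ outside a proper linear subspace of $\R^n$, the set of $t\ge0$ at which $x_D(t;x)$ converges has finite measure. For the initial state $\delta x$, both this measure and $T_*(\delta x)$ equal
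\[
\frac1\lambda\Bigl(\log\frac1\delta-(m-1)\log\log\frac1\delta\Bigr)+O(1)\qquad(\delta\to0^+).
\]
\end{corollary}

We now drop superlinearity. A solution is called \emph{entire} if it extends holomorphically to all $t\in\C$.

\begin{theorem}[Arbitrary polynomial fields]\label{thm:general}
Let $f$ be any polynomial field with $f(0)=0$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Suppose that all eigenvalues of $F_1$ have positive real part, and let $v,x_0\in\R^n$. If $v^Tx_D(t;x_0)$ converges for every $t\ge0$, then the observable $v^Tx(t;x_0)$ extends to an entire function.
\item Suppose that $\lambda>0$ and that some non-entire complex solution is $O(e^{\beta t})$ as $t\to-\infty$, where $\beta>0$. Then $T_*(x)<\infty$ for almost every $x\in\R^n$. Moreover, for almost every $x$,
\[
\frac1\lambda\le\liminf_{\delta\to0^+}\frac{T_*(\delta x)}{\log(1/\delta)}
\le\limsup_{\delta\to0^+}\frac{T_*(\delta x)}{\log(1/\delta)}\le\frac1\beta .
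\]
\item Suppose that condition \textup{(a)} holds and \textup{(c)} fails. Then every sufficiently small sphere $\|y\|=r$ in $\C^n$ contains a point whose solution is of one of two kinds. Either it is entire (possibly constant), or it is holomorphic on a simply connected domain $G\ne\C$ and tends to infinity at every point of $\partial G$.
\end{enumerate}
\end{theorem}

\begin{remark}[On stability, the hypotheses, and certification]\label{rem:main}
\leavevmode
\begin{enumerate}
\item \emph{Real stability is not enough.} A function $\theta$ as in (d) has constant modulus along trajectories, so it cannot exist if all nearby real trajectories tend to $0$. At an asymptotically stable equilibrium of a superlinear field, (a) therefore holds exactly when $F_1$ is Hurwitz.
\item \emph{The hypotheses are needed.} The field $(1+x_1^2+x_2^2)(-x_2,x_1)$ has an entire flow. It satisfies (a), but not (c), because the frequency of a complex solution need not be real. In Corollary~\ref{cor:single} one cannot take $s=1$: for $\dot x=-x+x^2$ we have $a_k(t,1)=e^{-t}(1-e^{-t})^{k-1}$, so the second equilibrium has infinite horizon.
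\item \emph{Certificates in both directions.} An enclosure of the complex solutions starting in $\{\zeta x_0:|\zeta|\le r\}$ proves that $\varrho(T,x_0)\ge r$. For a superlinear field, a single Carleman term gives the opposite kind of bound, namely $\varrho(T,x_0)\le(Ck^{2w}/\|a_k(t,x_0)\|)^{1/k}$. By Theorem~\ref{thm:rate}, the infimum of these bounds over $k$ and $t\le T$ is exact. Whenever $\varrho(T,x_0)<1$, divergence is thus witnessed by one finite truncation.
\end{enumerate}
\end{remark}

\subsection{Proof overview}

\begin{enumerate}
\item \textbf{From real to complex time.} The regularized upper limit $U(t)$ of $k^{-1}\log\|a_k(t,x_0)\|$ is subharmonic. Convergence on an interval makes it nonpositive there, and hence small nearby. This proves Theorem~\ref{thm:rate}.
\item \textbf{Large solutions are singular.} A solution of a superlinear system that is holomorphic on a time disc of radius $r$ has size $O(r^{-w})$ at the centre.
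\item \textbf{A self-improving estimate.} Let $M$ be the size, at time $t$, of the solutions starting in the inner half of the survival disc. By Step 1 they are holomorphic within a distance of order $(\log M)^{-2}$ from $t$. Step 2 then gives $M\le C(\log M)^{4w/2}$, which bounds $M$ independently of $t$. This proves Theorem~\ref{thm:universal}.
\item \textbf{From positive measure to a complex ball.} The Remez inequality shows that under (a) a whole complex ball survives forever. Step 3 turns survival into stability.
\end{enumerate}
For Theorem~\ref{thm:general}(i) and (iii), Step 2 is replaced by the Phragm\'en--Lindel\"of principle, applied to $U$.

\section{Examples and comparison}\label{sec:ex}

To exclude entire solutions we use the following consequence of Wiman--Valiron theory~\cite{Hayman}. If $u$ is entire and not a polynomial, there are points $\xi_j\to\infty$ and numbers $\nu_j\to+\infty$ such that
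\begin{equation}\label{eq:wv}
\xi_j^lu^{(l)}(\xi_j)\sim\nu_j^l\,u(\xi_j)\quad(l=1,2,3),
\qquad
\frac{|u(\xi_j)|}{(\nu_j|\xi_j|)^s}\to\infty\quad\text{for every }s .
\end{equation}

\subsection{Example 1: Van der Pol system}

The first benchmark of~\cite{BC} is
\[
\dot x_1=x_1-x_2-x_1^3/3,\qquad\dot x_2=x_1 .
\]
The eigenvalues of $F_1$ are $(1\pm i\sqrt3)/2$, and $u=x_1$ satisfies $u^2u'=u'-u''-u$. This equation has no nonzero entire solution. For a polynomial, compare degrees. Otherwise \eqref{eq:wv} shows that the left side dominates the right side at the points $\xi_j$.

By Theorem~\ref{thm:general}(i), \emph{the horizon is finite for every $x_0\ne0$}, even if only the observable $x_1$ is required to converge. Small solutions are $O(e^{t/2})$ as $t\to-\infty$, so part (ii) gives
\[
T_*(\delta x)\sim2\log(1/\delta)\qquad\text{for almost every }x .
\]
In comparison, \cite[Corollary~2]{BC} requires $R(e^{4T}-1)/6<1$, where the trajectory bound $R$ is of order $\delta e^{T/2}$. It certifies about $\frac29\log(1/\delta)$. Better estimates can thus gain a factor of $9$ for typical small initial states, and no more.

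\subsection{Example 2: Stuart--Landau system}

The second benchmark of~\cite{BC} is $\dot x=(J-2I)x-(x_1^2+x_2^2)x$, where $J$ is the rotation by a right angle. Its flow is
\[
\varphi_t(z)=e^{(J-2I)t}z\,\Bigl(1+\tfrac12(z_1^2+z_2^2)(1-e^{-4t})\Bigr)^{-1/2}.
\]
For $x_0=(1/2,0)$ we find $\varrho(T,x_0)=\sqrt{8/(1-e^{-4T})}$. By Theorem~\ref{thm:rate} the horizon is infinite, whereas the certified value in~\cite{BC} is $0.693$. Here the finite horizon is entirely due to the estimate.

\subsection{Example 3: Lorenz system}

Let $\dot x_1=\sigma(x_2-x_1)$, $\dot x_2=rx_1-x_2-x_1x_3$ and $\dot x_3=x_1x_2-bx_3$, with $\sigma,b>0$ and $r>1$. The origin is a saddle with one positive eigenvalue $\lambda$. Its analytic unstable curve carries a solution $H(e^{\lambda t})$, where $H$ is holomorphic near $0$, $H(0)=0$ and $H_1'(0)\ne0$. If this solution were entire, $H$ would be entire as well.

Put $u=x_1$ and $P=\ddot u+(\sigma+1)\dot u-\sigma(r-1)u$, so that $P=-\sigma ux_3$. The third equation becomes
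\[
u^3(\dot u+\sigma u)=\dot uP-u\dot P-buP .
\]
In the variable $\xi=e^{\lambda t}$, the dot stands for $\lambda\xi\,d/d\xi$. If $H_1$ is a polynomial of degree $d\ge1$, the left side has degree $4d$ and the right side has degree at most $2d$. If $H_1$ is entire and transcendental, then at the points \eqref{eq:wv} the left side is asymptotic to $\lambda\nu_ju^4$, while the right side is $O(\nu_j^3|u|^2)$. Both cases are impossible. By Theorem~\ref{thm:general}(ii), the horizon is finite almost everywhere, and $T_*(\delta x)\sim\lambda^{-1}\log(1/\delta)$ for almost every $x$.

\subsection{Example 4: two superlinear systems}

The Duffing oscillator $\ddot q+q+q^3=0$ is of type (S3). If the first-order term of $q$ is $\delta\cos(t+\phi)$, the third-order term is $-\frac38\delta^3t\sin(t+\phi)+O(\delta^3)$. By \eqref{eq:horizon} and \eqref{eq:coef}, $T_*(x_0)\le C(1+\delta^{-3})$. Every nonzero initial state has a finite horizon, although every real solution is periodic.

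The Fisher--KPP lattice $\dot x_i=x_{i-1}-2x_i+x_{i+1}+x_i-x_i^2$, with periodic indices, is of type (S2). Here $\lambda=m=1$, and the exceptional subspace in the proof of Corollary~\ref{cor:law} is $\sum_ix_i=0$. Outside it the horizon is finite, and $T_*(\delta x)=\log(1/\delta)+O(1)$. This establishes, for every lattice size, the divergence computed in~\cite{Zhu} for three and five sites.

\section{Proofs}\label{sec:proofs}

\subsection{Subharmonic estimates and the exact rate}

Let $b_1,b_2,\dots$ be entire functions, scalar or vector valued. Assume that the subharmonic functions $u_k:=k^{-1}\log\|b_k\|$ are locally uniformly bounded above. We allow the constant $-\infty$ as a subharmonic function. Put $u:=\limsup_ku_k$, and let $U\ge u$ be the upper semicontinuous regularization of $u$. We call $U$ the \emph{growth function} of $(b_k)$.

\begin{lemma}[Growth function]\label{lem:growth}
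\leavevmode
\begin{enumerate}[label=\textup{(\roman*)}]
\item $U$ is subharmonic on $\C$. For each $r>0$, the series $\sum_kb_k(t)\zeta^k$ converges locally uniformly on $\{t:U(t)<-\log r\}\times\{|\zeta|\le r\}$.
\item Let $I$ be a segment of length $\tau>0$ with endpoint $t_0$. Suppose that $u\le0$ on $I$, and that $u_k\le L$ on $|t-t_0|\le\tau$ for all $k$, where $L\ge0$. Then
\[
U(t)\le2L\sqrt{|t-t_0|/\tau}\qquad(|t-t_0|<\tau).
\]
\item If $u\le C$ on a segment of positive length, then $U\le C$ on it.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from two standard facts \cite[\S3.4]{Ransford}. The regularized upper limit of such a sequence is subharmonic. Also, by Hartogs's lemma, $\limsup_k\max_Ku_k\le\max_KU$ for every compact set $K$.

For (ii), normalize so that $t_0=0$, $\tau=1$ and $I=[-1,0]$. Let $\omega_t$ be harmonic measure for the unit disc slit along $I$. Then $u_k(t)\le\int u_k\,d\omega_t$, and Fatou's lemma gives $u(t)\le L\,\omega_t(\text{circle})$. The square root maps the slit disc onto a half-disc, whence
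\[
\omega_t(\text{circle})=\tfrac4\pi\Re\arctan\sqrt t\le\tfrac4\pi\arctan\sqrt{|t|}\le2\sqrt{|t|}.
\]
Thus $u(t)\le2L\sqrt{|t|}$ on the whole open disc. The majorant is continuous, so it also bounds $U$.

For (iii), replace $b_k$ by $e^{-Ck}b_k$ and apply (ii) at $t=t_0$. Every point of the segment is an endpoint of a subsegment.
\end{proof}

We will mostly take for $b_k(t)$ the Taylor coefficients of $\zeta\mapsto\varphi_t(\gamma(\zeta))$, where $\gamma$ is holomorphic near $0$ and $\gamma(0)=0$. By \eqref{eq:small} they satisfy the assumptions above. If the series converges locally uniformly on $G\times\{|\zeta|\le r\}$ with $G$ open, then \emph{its sum solves $\dot x=f(x)$ on $G$ for each such $\zeta$}. Indeed, both sides of the equation are holomorphic in $\zeta$, and they agree for small $\zeta$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Denote the first two quantities by $s_1$ and $s_2$. Clearly $s_1\le s_2$. For $r<\varrho(T,z)$, the map $\varphi_t(\zeta z)$ is holomorphic in $\zeta$ and bounded on $[0,T]\times\{|\zeta|\le r\}$. Cauchy's estimate gives $s_2\le1/r$, so $s_2\le1/\varrho(T,z)$.

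Conversely, let $s>s_1$ and $r<1/s$. By Lemma~\ref{lem:growth}(iii), the growth function of $(a_k(\cdot,z))$ is at most $\log s$ on $[0,T]$. For $|\zeta|\le r$, the series $\sum_ka_k(t,z)\zeta^k$ therefore defines a solution on a neighbourhood of $[0,T]$, with initial value $\zeta z$. Hence $\varrho(T,z)\ge r$, and $1/\varrho(T,z)\le s_1$ follows.

The other assertions follow from Lemma~\ref{lem:taylor}. For the rate of the error, use $\epsilon_D\le\sum_{k>D}\|a_k\|$ and $\|a_{D+1}\|\le\epsilon_D+\epsilon_{D+1}$.
\end{proof}

\subsection{A Schottky-type estimate and the universal bound}

\begin{lemma}[A priori bound]\label{lem:apriori}
Let $f$ be superlinear and put $K_0:=\max(R_0,2^{w+1}/c_0)^w$. If a solution $x$ is holomorphic on $|t|<r$, where $0<r\le1$, then $\|x(0)\|\le K_0r^{-w}$.
\end{lemma}
\begin{proof}
Let $M(s):=\max_{|t|\le s}N(x(t))$. It suffices to show that $M(0)\le\max(R_0,2^{w+1}/(c_0r))$, so suppose the contrary. Let $s\ge0$ and $d:=2^w/(c_0M(s))$, and assume $s+d<r$. Choose a point $t$ at which $M(s)$ is attained. By superlinearity and Cauchy's estimate, some index $i$ satisfies
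\[
c_0M(s)^{w_i+1}\le|\dot x_i(t)|\le M(s+d)^{w_i}/d .
\]
Hence $M(s+d)\ge2M(s)$. Iterate this from $s=0$. The steps add up to at most $2^{w+1}/(c_0M(0))<r$, so the iteration never stops. Thus $x$ is unbounded on a compact subdisc, which is impossible.
\end{proof}

\begin{lemma}[Schottky-type estimate]\label{lem:schottky}
Let $f$ be superlinear and $0<\tau\le1$. Let $I$ be either $[0,\tau]$ or $[-\tau,0]$. Let $\gamma$ be a holomorphic map from the unit disc to $\C^n$ with $\gamma(0)=0$, and suppose that the solution through each $\gamma(\zeta)$ exists on $I$. Then
\[
\|\gamma(\zeta)\|\le C(1-|\zeta|)^{-2w},
\]
where $C$ depends only on $K_0,w,\Lambda$ and $\tau$.
\end{lemma}
\begin{proof}
Put
\[
M:=\max\Bigl(1,\max_{|\zeta|\le1/2}\|\gamma(\zeta)\|\Bigr),\qquad L:=\Lambda+\log(2M)>\tfrac12 .
\]
Let $b_k(t)$ be the Taylor coefficients of $\varphi_t(\gamma(\zeta))$, and $U$ their growth function. By the Schwarz lemma, $\|\gamma(\zeta)\|\le2M|\zeta|<e^{-\Lambda}$ for $|\zeta|<e^{-L}$. Then \eqref{eq:small} and Cauchy's estimate give $u_k\le L$ on $|t|\le1$. For $t\in I$, the map $\varphi_t\circ\gamma$ is holomorphic on the whole unit disc, so $u\le0$ on $I$. By Lemma~\ref{lem:growth}(ii), $U(t)\le2L\sqrt{|t|/\tau}$ for $|t|<\tau$.

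Fix $\zeta$ with $0<|\zeta|<1$, and let $r:=\tau(1-|\zeta|)^2/(4L^2)\le\tau$. On $|t|<r$ we have $U(t)<1-|\zeta|\le-\log|\zeta|$. The solution through $\gamma(\zeta)$ is therefore holomorphic on this disc, and Lemma~\ref{lem:apriori} yields
\begin{equation}\label{eq:self}
\|\gamma(\zeta)\|\le K_0\,(4L^2/\tau)^w\,(1-|\zeta|)^{-2w}.
\end{equation}
Taking $|\zeta|\le1/2$, we obtain
\[
M\le K_0\,(16/\tau)^w\bigl(\Lambda+\log(2M)\bigr)^{2w}.
\]
This bounds $M$, and hence $L$, in terms of $K_0,w,\Lambda$ and $\tau$. Inserting that bound in \eqref{eq:self} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Let $\tau:=\min(1,T_0/2)$, $t\in[0,T]$ and $r<\varrho(T,z)$. One of the intervals $[t,t+\tau]$ and $[t-\tau,t]$ lies in $[0,T]$. So Lemma~\ref{lem:schottky} applies to $\gamma(\zeta):=\varphi_t(\zeta rz)$. Cauchy's estimate on $|\zeta|=k/(k+1)$ gives
\[
r^k\|a_k(t,z)\|\le eC(k+1)^{2w}\le e\,4^wCk^{2w}.
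\]
Letting $r\to\varrho(T,z)$ proves \eqref{eq:coef}. The error bound follows by summing over $k>D$.
\end{proof}

\subsection{Infinite horizons}

\begin{lemma}[From positive measure to a complex ball]\label{lem:remez}
Let $f$ be any polynomial field with $f(0)=0$. Suppose that $\{x\in[-R,R]^n:\varrho(T,x)\ge1\}$ has measure at least $\eta(2R)^n$, where $\eta>0$. Then every $z\in\C^n$ with $\|z\|<\eta R/(16n3^n)$ survives to time $T$.
\end{lemma}
\begin{proof}
By Theorem~\ref{thm:rate}, the quantity $\sup_k2^{-k}\max_{t\in[0,T]}\|a_k(t,x)\|$ is finite on the given set. It is therefore bounded by some $C$ on a subset of measure at least $\frac\eta2(2R)^n$.

We use the Remez inequality of Brudnyi and Ganzburg~\cite{BG}: a real polynomial of degree at most $k$ that is bounded by $1$ on a fraction $\eta'$ of a convex body in $\R^n$ is bounded by $(4n/\eta')^k$ on that body. It gives $\|a_k(t,x)\|\le C(16n/\eta)^k$ on the cube, for all $t\in[0,T]$. Bernstein's growth inequality, applied in each variable, extends this to the complex polydisc of radius $R$ at the cost of a factor $(1+\sqrt2)^{nk}\le3^{nk}$. By homogeneity,
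\[
\max_{t\in[0,T]}\|a_k(t,z)\|\le C\Bigl(\frac{16n3^n\|z\|}{\eta R}\Bigr)^k .
\]
For $z$ as in the statement, Theorem~\ref{thm:rate} now gives $\varrho(T,z)>1$.
\end{proof}

Suppose that (a) holds. By \eqref{eq:horizon}, the Borel set $\{x:\varrho(T,x)\ge1\text{ for all }T\}$ has positive measure in some cube. The radius in Lemma~\ref{lem:remez} does not depend on $T$. Hence, for any polynomial field,
\begin{equation}\label{eq:ball}
\text{(a)}\ \Longrightarrow\ \text{for some }r_0\in(0,1],\text{ every }z\in\C^n\text{ with }\|z\|\le r_0\text{ survives to all times.}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:stability}]
(a)$\Rightarrow$(c). By \eqref{eq:ball}, $\varrho(T,z)\ge r_0/\|z\|$ for all $T$. Theorem~\ref{thm:universal} gives, for $\|z\|<r_0$,
\[
\sup_{t\ge0}\|\varphi_t(z)\|\le C\sum_{k\ge1}k^{2w}(\|z\|/r_0)^k .
\]
The right side tends to $0$ with $z$.

(c)$\Rightarrow$(b). Choose $r$ such that $\|\varphi_t(z)\|\le1$ for $\|z\|\le r$ and $t\ge0$. Then $\|a_k(t,z)\|\le(\|z\|/r)^k$, and (b) holds with $C=2$. The implication (b)$\Rightarrow$(a) is immediate.

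(c)$\Rightarrow$(d). The last estimate, with $k=1$, shows that $e^{F_1t}$ is bounded. For $\ell F_1=i\omega\ell$ and $\|z\|<r$, put
\[
\theta_S(z):=\frac1S\int_0^Se^{-i\omega t}\,\ell\varphi_t(z)\,dt .
\]
These functions are holomorphic and uniformly bounded, and $\theta_S(z)=\ell z+O(\|z\|^2)$. Since $\Lie(\ell\varphi_t)=\partial_t(\ell\varphi_t)$, integration by parts gives
\[
\Lie\theta_S-i\omega\theta_S=S^{-1}\bigl(e^{-i\omega S}\ell\varphi_S(z)-\ell z\bigr).
\]
By Montel's theorem, $\theta_S$ has a locally uniform limit along a sequence $S\to\infty$. This limit is the required $\theta$.

(d)$\Rightarrow$(c). Boundedness of $e^{F_1t}$ means that no eigenvalue has positive real part and that the neutral ones are semisimple. Let $\Theta$ collect the functions $\theta$ for a basis of neutral left eigenvectors. Let $y=\Pi z$, where $\Pi$ is the spectral projection onto the stable subspace. Then $(\Theta,y)$ are holomorphic coordinates near $0$. While a solution stays in this neighbourhood, $\|\Theta\|$ is constant and $\dot y=F_1y+O(\|y\|^2+\|\Theta\|^2)$. By variation of parameters, $Y(t):=\max_{0\le s\le t}\|y(s)\|$ satisfies
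\[
Y(t)\le C\bigl(\|y(0)\|+\|\Theta\|^2+Y(t)^2\bigr),
\]
with $C\ge1$ independent of $t$. For small initial data, continuity gives $Y(t)\le2C(\|y(0)\|+\|\Theta\|^2)$. The solution thus never leaves the neighbourhood, and (c) follows.
\end{proof}

\subsection{The corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:single}]
By \eqref{eq:horizon} and \eqref{eq:coef}, $\|a_k(t,x_0)\|\le Ck^{2w}$ for all $t\ge0$. Substituting \eqref{eq:series} in \eqref{eq:ode} shows that $\dot a_k-F_1a_k$ is a polynomial, without constant term, in $a_1,\dots,a_{k-1}$. Hence $a_k(\cdot,x_0)$ is an exponential polynomial. Each of its exponents is an eigenvalue of $F_1$ or a sum of exponents of earlier terms.

An exponential polynomial that is bounded on $[0,\infty)$ has no exponent with positive real part, and its neutral exponents have constant coefficients. By induction, $a_k(t,x_0)=q_k(t)+o(1)$, where $q_k$ is a trigonometric polynomial whose exponents are sums of neutral eigenvalues. If there are no such eigenvalues, then $q_k=0$. Since $q_k$ is almost periodic, $\sup_t\|q_k\|=\limsup_{t\to\infty}\|q_k\|\le Ck^{2w}$. Dominated convergence gives $x(t;sx_0)=\sum_ks^kq_k(t)+o(1)$, and this series converges uniformly.
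\end{proof}

When $\lambda>0$, put $E(t):=(1+t)^{m-1}e^{\lambda t}$. Then $\|e^{F_1t}\|\le C_1E(t)$ and $E(t+s)\ge e^{\lambda s}E(t)$ for $t,s\ge0$. For $0<\delta\le1$ define $t_\delta$ by $\delta E(t_\delta)=1$. It has the expansion displayed in Corollary~\ref{cor:law}.

\begin{lemma}[Small initial states]\label{lem:lower}
Let $f$ be any polynomial field with $f(0)=0$ and $\lambda>0$. There is $c_1>0$ such that, if $\|z\|E(T)\le c_1$, then $z$ survives to time $T$ and $\|\varphi_t(z)\|\le2C_1E(t)\|z\|$ on $[0,T]$. In particular, $T_*(\delta x)\ge t_\delta-O(1)$ for each $x$.
\end{lemma}
\begin{proof}
Take $c_1\le1/(2C_1)$, and suppose that the bound holds on $[0,t]$. Variation of parameters gives
\[
\|\varphi_t(z)\|\le C_1E(t)\|z\|+C\|z\|^2\int_0^tE(t-s)E(s)^2\,ds .
\]
The integral is at most $E(t)^2\int_0^\infty E(s)e^{-2\lambda s}\,ds$. For small $c_1$, the right side is therefore at most $\frac32C_1E(t)\|z\|$, and the bound propagates to $T$. The last assertion follows from \eqref{eq:horizon}.
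\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
Choose an eigenvalue $\mu$ with $\Re\mu=\lambda$ and a Jordan block of size $m$, and let $\Pi_\mu$ be its spectral projection. The real vectors with $(F_1-\mu)^{m-1}\Pi_\mu x=0$ form a proper subspace. Fix $x$ outside it, so that $\|e^{F_1t}x\|\ge cE(t)$ for $t\ge0$. Constants below may depend on $x$, but not on $\delta\in(0,1]$.

Let $S$ be the set of $t\ge0$ at which $x_D(t;\delta x)$ converges. Its measure is at least $T_*(\delta x)$. By Lemma~\ref{lem:lower}, it suffices to prove that $|S|\le t_\delta+O(1)$.

Fix an integer $j\ge0$, put $t_0:=t_\delta+j$, and suppose that $\eta:=|S\cap[t_0,t_0+1]|>0$. Let $u_k:=k^{-1}\log\|a_k(\cdot,\delta x)\|$. Apply Lemma~\ref{lem:lower} up to time $t_0$, and then \eqref{eq:small}. With a suitable $C_2\ge1$, Cauchy's estimate gives
\[
u_k\le L:=\log\bigl(C_2\,\delta E(t_0)\bigr)\quad\text{on }|t-t_0|\le3,\qquad\text{where }L\ge\lambda j .
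\]
The terms $a_k$ tend to zero on $S$. By Egorov's theorem, there is a compact set $K\subset S\cap[t_0,t_0+1]$ of measure at least $\eta/2$ on which $u_k\le0$ for all large $k$.

Let $g$ be the Green potential, in the disc $|t-t_0|<3$, of normalized Lebesgue measure on $K$. It is continuous, harmonic off $K$, and zero on the boundary circle. Averaging the logarithmic kernel over $K$ shows that $\max g\le C\log(2/\eta)$. On $|t-t_0|\le2$, $g$ is bounded below by a positive absolute constant. For large $k$, the maximum principle gives $u_k\le L(1-g/\max g)$. Hence
\[
u_k\le(1-\kappa)L\quad\text{on }|t-t_0|\le2,\qquad\kappa:=c/\log(2/\eta).
\]

For $|\zeta|<e^{-(1-\kappa)L}$, the series $\sum_ka_k(t,\delta x)\zeta^k$ is thus a holomorphic solution on $|t-t_0|<2$. By Lemma~\ref{lem:apriori}, its norm at $t_0$ is at most $K_0$. Cauchy's estimate for the first coefficient gives
\[
c\,e^L\le\|\delta e^{F_1t_0}x\|\le K_0\,e^{(1-\kappa)L}.
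\]
So $\kappa L\le C$, that is, $\eta\le2e^{-c'L}\le2e^{-c'\lambda j}$ with $c'>0$. Summing over $j$ completes the proof.
\end{proof}

\subsection{Arbitrary polynomial fields}

We use two classical facts \cite[\S2.3]{Ransford}. The first is the Phragm\'en--Lindel\"of principle: if $U$ is subharmonic on $\C$, $U(t)\le C(1+|t|)$, and $U\le C'$ on the sides of a sector of opening less than $\pi$, then $U\le C'$ in the sector. The second is Liouville's theorem: a subharmonic function that is bounded above on $\C$ is constant.

\begin{proof}[Proof of Theorem~\ref{thm:general}(i)]
Let $U$ be the growth function of $(v^Ta_k(\cdot,x_0))$. By \eqref{eq:series}, $U(t)\le C(1+|t|)$. By the hypothesis and Lemma~\ref{lem:growth}(iii), $U\le0$ on $[0,\infty)$.

Since $-F_1$ is Hurwitz, there is $\vartheta\in(\pi/2,\pi)$ such that both matrices $e^{\pm i\vartheta}F_1$ are Hurwitz. Small complex solutions therefore stay uniformly bounded along the rays $\arg t=\pm\vartheta$. On these rays Cauchy's estimate gives $\|a_k(t,x_0)\|\le C^k$, so $U$ is bounded above there too.

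The three rays divide the plane into sectors of openings $\vartheta$, $\vartheta$ and $2\pi-2\vartheta$, all less than $\pi$. Hence $U$ is bounded above on $\C$, and so it is constant. For any $r$, the solutions starting in $\{\zeta x_0:|\zeta|\le r\}$ are holomorphic and bounded on a common disc around $t=0$. Thus $U(0)\le-\log r$ for every $r$, and $U\equiv-\infty$. By Lemma~\ref{lem:growth}(i), $\sum_kv^Ta_k(t,x_0)$ is entire. It equals $v^Tx(t;x_0)$ near $t=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(ii)]
Let $y$ be the given solution. By \eqref{eq:small}, it extends holomorphically to discs of radius $c|t|$ centred at all sufficiently negative $t$. For each $s\in\R$, the solution $y_s(t):=y(t+is)$ is thus defined for sufficiently negative $t$, and it is $O(e^{\beta t})$.

Suppose that every $y_s$ exists on all of $\R$. Then $t+is\mapsto y_s(t)$ is entire, because near any point it has the form $\tau\mapsto\varphi_S(y(\tau-S))$ with $S$ real and large. This contradicts the hypothesis, so some $y_s$ blows up at a finite time $t_1$. For $T\ge1$, the point $y_s(t_1-T)$ has norm at most $Ce^{-\beta T}$ and does not survive to time $T$. By Lemma~\ref{lem:remez} and rescaling,
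\[
\bigl|\{x\in[-1,1]^n:\varrho(T,x)\ge R\}\bigr|\le Ce^{-\beta T}/R\qquad(R>0,\ T\ge1).
\]

Take $R=e^{-j}$ and $T_j:=(j+2\log j)/\beta$. By the Borel--Cantelli lemma, almost every $x\in[-1,1]^n$ satisfies $\varrho(T_j,x)<e^{-j}$ for all large $j$. For such $x$ and $j$, \eqref{eq:horizon} gives $T_*(\delta x)\le T_j$ whenever $\delta\ge e^{-j}$. This proves finiteness and the upper bound, and scaling extends both to almost every $x\in\R^n$. The lower bound is contained in Lemma~\ref{lem:lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}(iii)]
Let $r_0$ be as in \eqref{eq:ball}, and let $\|z\|=r_0$. The growth function of $(a_k(\cdot,z))$ satisfies $U\le0$ on $[0,\infty)$ and $U(t)\le\Lambda|t|$ on $\C$. Apply the Phragm\'en--Lindel\"of principle to $U(t)\mp\Lambda\Im t$ in the first and fourth quadrants. It gives $U(t)\le\Lambda|\Im t|$ for $\Re t\ge0$. For $0<|\zeta|<1$, the solution starting at $\zeta z$ is therefore holomorphic on the half-strip
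\[
\Re t>0,\qquad|\Im t|<\Lambda^{-1}\log(1/|\zeta|).
\]

Since (c) fails, for every small $r$ there are $z_j\to0$ and $t_j>0$ with $\|\varphi_{t_j}(z_j)\|=r$. By \eqref{eq:small}, $t_j\to\infty$. The solutions $y_j(t):=\varphi_{t_j+t}(z_j)$ are thus holomorphic on discs centred at $0$ whose radii tend to infinity. After passing to a subsequence, $y_j(0)$ converges to a point $y_0$ of norm $r$.

Consider the open set of times near which the $y_j$ are uniformly bounded for large $j$. It contains $0$, by local existence. Let $G$ be its component containing $0$. By the maximum principle, $G$ contains the interior of each of its Jordan curves, so it is simply connected. By Vitali's theorem, the $y_j$ converge on $G$ to a solution $y$ with $y(0)=y_0$. If $G=\C$, this solution is entire.

Otherwise let $t_*\in\partial G$, and suppose that $\|y(s)\|<M$ at points $s\in G$ arbitrarily close to $t_*$. There is $d>0$ such that all solutions with initial norm less than $M$ are holomorphic and uniformly bounded on a time disc of radius $d$. Choose such a point $s$ within distance $d/2$ of $t_*$. For large $j$ we have $\|y_j(s)\|<M$, so the $y_j$ are uniformly bounded on $|t-s|<d$. Then $t_*\in G$, a contradiction. Hence $y$ tends to infinity at $t_*$.
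\end{proof}

\section{Conclusion and Further Work}\label{sec:concl}

For superlinear polynomial systems expanded at an equilibrium, the stability hypotheses of long-time Carleman theory can be weakened to complex Lyapunov stability and no further. When that condition fails, almost every initial state has a finite horizon, so no error analysis can certify convergence for all time. A reachability or quantum algorithm that has to go beyond this horizon must restart, change variables, or modify the truncation.

The classification is not complete for fields that are not superlinear. We do not know whether the second alternative in Theorem~\ref{thm:general}(iii) is ever needed, or whether an entire solution can always be found. It would also be useful to have a version of Theorem~\ref{thm:universal} for the quadratic nonlinearities of fluid models, which vanish on nontrivial complex cones. Finally, all our arguments use $f(0)=0$. With a constant term the truncations are no longer Taylor polynomials of the flow, and converse theorems will require a different method.

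\end{document}
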